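\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\crefname{fact}{Fact}{Facts}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\BC}{\mathrm{BC}}

\title{Fermionic overlaps beyond the shadow norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring a random perfect matching of Majorana operators and measuring in a Haar-random fermionic Gaussian basis give the same channel and the same shadow norms.
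We ask how many samples each measurement needs when the post-processing is unrestricted.
For the overlap with a worst-case $n$-electron Slater determinant on $m\ge 2n$ modes, at fixed accuracy, the answer is $n^{1-1/\sqrt2+o(1)}$ for perfect matchings and $n^{1/8+o(1)}$ for Haar-random bases.
The two ensembles are therefore polynomially inequivalent, and both do polynomially better than the roughly $\sqrt m$ variance of the standard estimator suggests.
We also show that, with either ensemble, $O(\epsilon^{-5/2}\log(1/\epsilon))$ samples determine the fidelity with any pure Gaussian state to within $\epsilon$, regardless of the numbers of modes and electrons.
All of our estimators run in polynomial time.
\end{abstract}

\section{Introduction}

A classical-shadow protocol~\cite{HKP} consists of a randomized measurement and an estimator obtained by inverting the measurement channel.
Its cost is usually stated through the shadow norm, which bounds the variance of that one estimator.
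For fermions, several ensembles of Gaussian measurements share a channel and a shadow norm~\cite{OG,WHLB,HCT}, and they are treated as interchangeable.
Here we determine the cost of overlap estimation for the measurements themselves, allowing any estimator.

\paragraph{Two ensembles with one channel}

Let $\gamma_1,\ldots,\gamma_{2m}$ be the Majorana operators of $m$ modes.
For an \emph{edge} $e=\{a,b\}$ with $a<b$, put $\Gamma_e=-i\gamma_a\gamma_b$.
The \emph{affine-matchgate ensemble}~\cite{ZRM} consists of the unitaries that are both Gaussian and Clifford.
As O'Gorman observed~\cite{OG}, a sample from it amounts to a uniformly random perfect matching of $[2m]$, together with the outcomes $s_e=\pm1$ of the operators $\Gamma_e$ on its edges.
In the \emph{Haar ensemble}, the Majorana operators are first rotated by a Haar-random orthogonal matrix.
In both cases the \emph{standard estimator} of an even operator $O$ is
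\begin{align}\label{eq:standard}
\hat o=\Tr\Big[O\,\mathcal M^{-1}\Big(\prod_e\frac{1+s_e\Gamma_e}{2}\Big)\Big],
\end{align}
where the channel $\mathcal M$ multiplies Majorana monomials of degree $2j$ by $\lambda_{m,j}=\binom mj/\binom{2m}{2j}$.
This estimator is unbiased.
Wan et al.~\cite{WHLB} proved that the two ensembles agree in their first three moments, so $\hat o$ also has the same variance in both.

\paragraph{Known bounds}

For the projector onto a pure Gaussian state, the variance of $\hat o$ was bounded by $O(m)$ in~\cite{OG} and by $O(\sqrt m\log m)$ in~\cite{WHLB}.
Quantum Monte Carlo~\cite{Huggins} requires instead the $X$-type operator $\ket{\mathbf0}\bra\psi$, where $\ket{\mathbf 0}$ is the vacuum and $\psi$ is an $n$-electron Slater determinant.
For this operator both papers give numerical evidence of sublinear variance, and the average second moment at half filling is observed to grow like $\sqrt m$~\cite{FAMG}.

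Later improvements change the measurement.
Number-preserving shadows~\cite{Low} have variance $O(n\log n)$ for Slater fidelities~\cite{WCL} and $\Theta(n)$ for complex overlaps~\cite{ZGER}.
A fixed non-Gaussian basis gives constant variance on average over targets~\cite{FAMG}.
Global Clifford shadows have constant variance, but no efficient post-processing is known for these targets~\cite{Huggins}.

\paragraph{Overlaps}

Assign to the two ensembles the exponents
\begin{align}
\kappa&=1-\frac1{\sqrt2}\approx0.293\quad\text{(affine-matchgate)},&
\kappa&=\frac18\quad\text{(Haar)}.
\end{align}

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
Fix either ensemble, let $\eta>0$, and let $n\ge2$.
Consider $L$ pairs $(\alpha,\beta)$ of pure Gaussian states.
Suppose the two states in each pair have equal parity and covariance matrices whose difference has rank at most $2n$.
For every state $\rho$ and all $\epsilon,\delta\in(0,1/2)$, the $L$ numbers $\Tr[\rho\ket\alpha\bra\beta]$ can be estimated to within $\epsilon$, with probability at least $1-\delta$, from
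\[
O_\eta\big(n^{\kappa+\eta}\,\epsilon^{-5}\log(L/\delta)\big)
\]
samples and in time polynomial in $m$, $L$, $1/\epsilon$ and $\log(1/\delta)$.
\end{restatable}

The hypothesis holds for the vacuum and an $n$-electron Slater determinant with $n$ even.
With $n=m$, it holds for any two pure Gaussian states of equal parity.
The targets may be chosen after the samples are taken, as long as they do not depend on them.
Neither exponent can be lowered.

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Let $n\geq 2$ be even and $\epsilon\le1/3$.
Suppose some procedure estimates $\Tr[\rho\ket{\mathbf0}\bra\psi]$ to within $\epsilon$, with probability at least $2/3$, for every $\rho$.
\begin{enumerate}
\item With the affine-matchgate ensemble, $m\ge2n$, and the Slater determinant
\[
\ket\psi=2^{-n/2}(\ket{01}+\ket{10})^{\otimes n}\otimes\ket0^{\otimes(m-2n)},
\]
it uses $\Omega(n^{1-1/\sqrt2}/\epsilon^2)$ samples.
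\item With the Haar ensemble and any $n$-electron Slater determinant $\psi$, it uses $\Omega_\eta(n^{1/8-\eta}/\epsilon^2)$ samples for every $\eta>0$.
\end{enumerate}
\end{restatable}

The determinant in the first part is the example, credited in~\cite{OG} to Bravyi, showing that occupation measurements do not determine a Slater determinant.
Together, the two theorems separate a matchgate $3$-design from the Haar ensemble polynomially.
Helsen and Walter~\cite{HW} found a gap between Clifford and Haar-random unitary shadows when circuits are reused.
The gap here occurs with a fresh basis for every shot and survives all post-processing.

\paragraph{Fidelities}

For projectors, the dependence on the size of the system disappears.

\begin{restatable}{theorem}{fidthm}\label{thm:fidelity}
Let $\epsilon,\delta\in(0,1/2)$.
With either ensemble, the fidelities of any state $\rho$ with $L$ pure Gaussian states can be estimated to within $\epsilon$, with probability at least $1-\delta$, from
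$O\big(\epsilon^{-5/2}\log(1/\epsilon)\log(L/\delta)\big)$
samples and in polynomial time.
\end{restatable}

\begin{remark}
Our estimators are biased.
We do not claim that the powers of $\epsilon$ in \cref{thm:upper,thm:fidelity} are optimal, and for very small $\epsilon$ the standard estimator is better.
The constants in \cref{thm:upper} are large and have not been optimized.
\end{remark}

\paragraph{Measuring one edge at a time}

We reveal the edges of a sample in random order and condition the targets on the outcomes.
This explains both exponents.
Suppose $k$ modes remain, and let $A,B$ be the conditional covariance matrices of the targets.
If $A$ and $B$ are disjoint signed matchings, the next edge belongs to one of them with probability about $1/k$.
Its outcome is then certain for one target and a fair coin for the other, and these two distributions have Bhattacharyya coefficient $1/\sqrt2$.
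In a Haar-random frame all entries are small, and the coefficient falls short of $1$ by about $(A_e-B_e)^2/8$, which averages to about $1/(8k)$.
In either case the product over $k\le n$ is about $n^{-\kappa}$.

For the upper bounds, we apply the standard estimator to the last few modes and weight it by a function of the earlier outcomes.
Two things must be shown: that no pair of targets is worse than disjoint matchings, and that no input state, Gaussian or not, makes large weights too likely.
The first follows from a logistic equation for the entrywise moments of $A$ and $B$.
The second follows from an exact description of how one measured edge changes the quasiparticle number.

Conditioning a target on most of the outcomes is the idea of the shadow overlap of Huang, Preskill and Soleimanifar~\cite{HPS}; see~\cite{DPSC} for the certification of Gaussian states by single-qubit measurements.
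West and Larocca~\cite{WL} remove one Majorana pair at a time in their analysis of a two-copy Gaussianity test.
The freedom to choose among estimators for an overcomplete measurement is studied in~\cite{Innocenti}.
We also use Le Cam's two-point method and the differential-equation method for random processes~\cite{Wormald}.
The tools are developed in \cref{sec:tools}, and \cref{thm:fidelity,thm:upper,thm:lower} are proven in \cref{sec:fidelity,sec:overlap,sec:lower}.

\appendix

\section{Statistics of a partial measurement}\label{sec:tools}

\subsection{Additional notation}

The operators of a matching commute, so we may order its edges at random and regard them as measured in turn.
At \emph{stage} $k$ there are $2k$ unmeasured indices.
\emph{Step} $k$ chooses one of the $k(2k-1)$ edges $e$ among them uniformly, obtains an outcome $s$, and leads to stage $k-1$.
We write $\E_e$ and $\E_{e,s}$ for uniform averages.

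Relabel the rotated Majorana operators of a Haar sample by a uniformly random permutation.
The relabeled frame is Haar-distributed and independent of the permutation.
A Haar sample is thus the same process run in a known random frame.
We work in that frame and count it as part of the data.

A \emph{history} $\omega$ at stage $k$ lists steps $m,\ldots,k+1$.
Let $\pi(\omega)$ be the probability of its edges, and let $\Pi_\omega$ be the product of its projectors $\Pi_{e,s}=(1+s\Gamma_e)/2$.
The range of $\Pi_\omega$ is a $k$-mode Fock space for the unmeasured Majorana operators.
For a vector $\chi$, and operators $F_\omega$ on these ranges, put
\begin{align}
P_\chi(\omega)&=\pi(\omega)\norm{\Pi_\omega\chi}^2,&
\chi_\omega&=\frac{\Pi_\omega\chi}{\norm{\Pi_\omega\chi}},&
\langle F\rangle_{\chi,k}&=\sum_\omega P_\chi(\omega)\braket{\chi_\omega|F_\omega|\chi_\omega}.
\end{align}
If $F\ge0$, then $\langle F\rangle_{\chi,k}^{1/2}$ is a seminorm in $\chi$.
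A history is \emph{allowed} for $\chi$ if $P_\chi(\omega)>0$.

Throughout, $\alpha$ and $\beta$ are normalized pure Gaussian states.
At a given history, $A,B$ denote the covariance matrices of $\alpha_\omega,\beta_\omega$, and $N_\alpha,N_\beta$ denote their quasiparticle number operators.
Histories at which a required conditional state is undefined are omitted from sums.
Primes refer to the next stage.
Means and second moments are linear in $\rho$, so we bound them for pure inputs $\chi$.
The operator, trace and Frobenius norms are $\norm\cdot$, $\norm\cdot_1$ and $\norm\cdot_2$.

\subsection{Useful facts}

The following are standard; see~\cite{Bravyi} for the Gaussian formalism.
All are stated on $k$ modes.

\begin{fact}\label{fact:quadratic}
For real $c=(c_e)$, $\norm{\sum_ec_e\Gamma_e}\le\sqrt k\,\norm c_2$.
Hence $\sum_e\langle\Gamma_e\rangle^2\le k$ in every state.
\end{fact}

\begin{fact}\label{fact:gaussian}
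The antisymmetric matrix with entries $A_e=\braket{\alpha|\Gamma_e|\alpha}$ is orthogonal, so $\E_eA_e^2=1/(2k-1)$.
We can write $\gamma_a=f_a+f_a^\dagger$, where the $f_a$ are anticommuting annihilators of $\alpha$, and
\begin{align}
\{f_a,f_b^\dagger\}&=\delta_{ab}+iA_{ab},&
2N_\alpha&=\sum_af_a^\dagger f_a=k-\sum_eA_e\Gamma_e .
\end{align}
The operator $\sum_ec_e(\Gamma_e-A_e)$ is a normal-ordered quadratic form in the quasiparticle modes, with coefficient matrices of Frobenius norm $O(\norm c_2)$.
It therefore has norm $O((j+1)\norm c_2)$ on the subspace $N_\alpha\le j$.
\end{fact}

\begin{fact}\label{fact:wick}
After an allowed step $(e,s)$ with $e=\{a,b\}$ and $a<b$, the conditional state is Gaussian, and
\begin{align}
A'_{cd}=A_{cd}+\frac{s(A_{ad}A_{bc}-A_{ac}A_{bd})}{1+sA_e}\qquad(c,d\notin e).
\end{align}
\end{fact}

\begin{fact}[Schur]\label{fact:schur}
The entrywise product of matrices satisfies $\norm{X\circ Y}\le\norm X\norm Y$.
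\end{fact}

\subsection{Quasiparticle number}

\begin{lemma}\label{lem:step}
Let $N=N_\alpha$ at stage $k$.
For each edge $e$ there is a projector $D_e$, commuting with $N$, such that $N-2D_e$ commutes with $\Gamma_e$ and equals $N'$ on the range of $\Pi_{e,s}$ for every outcome $s$ allowed for $\alpha$.
These projectors satisfy
\begin{align}\label{eq:D}
\frac{N(N-1)}{k^2}\le\E_eD_e\le\frac{N^2}{k^2}.
\end{align}
Moreover, a step allowed for both $\alpha$ and $\beta$ does not increase $\rank(A-B)$.
\end{lemma}

\begin{proof}
Let $e=\{a,b\}$.
If $\abs{A_e}=1$, then $\Gamma_e=A_e(1-2f_a^\dagger f_a)$ and the allowed outcome removes an empty quasiparticle mode.
We take $D_e=0$.

Otherwise $f_a$ and $f_b$ are linearly independent.
Choose quasiparticle modes, with occupation numbers $\nu_1,\ldots,\nu_k$, so that the first two span $f_a$ and $f_b$.
Put $D_e=\nu_1\nu_2$, so that
\begin{align}
N-2D_e=(\nu_1\oplus\nu_2)+\nu_3+\cdots+\nu_k .
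\end{align}
Each term commutes with $\Gamma_e$ and annihilates $\alpha$.
Complete $\gamma_a,\gamma_b$ by $\gamma',\gamma''$ to an orthonormal set of Majorana operators for the first two modes.
On the range of $\Pi_{e,s}$, the parity $\nu_1\oplus\nu_2$ equals $(1\pm i\gamma'\gamma'')/2$.
The $k-1$ terms are thus the occupation numbers of a full set of remaining modes, with vacuum $\Pi_{e,s}\alpha$.
Their sum is $N'$.

In both cases $f_a^\dagger f_b^\dagger f_bf_a=(1-A_e^2)D_e$ and $D_e\le f_a^\dagger f_a$.
By \cref{fact:gaussian},
\begin{align}
\sum_e(1-A_e^2)D_e&=2N(N-1),&
0\le\sum_eA_e^2D_e&\le\frac12\sum_{a,b}A_{ab}^2f_a^\dagger f_a=N.
\end{align}
Adding these, dividing by $k(2k-1)$ and using $N\le k$ gives \cref{eq:D}.

The linear forms annihilating both $\alpha$ and $\beta$ make up a space of dimension $k-\frac12\rank(A-B)$.
Write $\Pi_{e,s}=f^\dagger f$ with $f=(\gamma_a\pm i\gamma_b)/2$.
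Requiring the $\gamma_a,\gamma_b$ part of a common annihilator to be a multiple of $f$ is one linear condition.
Since $\Pi_{e,s}f=0$, deleting that part gives a common annihilator of the conditional states.
The deletion is injective because $f\alpha\ne0$.
So the dimension drops by at most one.
\end{proof}

In particular, a vector supported on $N_\alpha\le j$ remains so along every history allowed for $\alpha$.
Also, for nonnegative functions $u$ and $F$,
\begin{align}\label{eq:onestep}
\sum_{s\text{ allowed}}u(e,s)F(N')\Pi_{e,s}\le u(e,\Gamma_e)F(N-2D_e).
\end{align}

The next lemma shows that a state with many quasiparticles is driven to half filling.
Call stage $l$ of a history \emph{balanced} for $(\chi,\alpha)$ if $\abs{\braket{\chi_\omega|N_\alpha|\chi_\omega}-l/2}\le\eta l$.

\begin{lemma}\label{lem:balance}
Let $0<\eta\le1/2$.
Start at a stage $k_1\ge j$ with a vector $\chi$ such that $\norm\chi\le1$ and $\norm{\one[N_\alpha<j]\chi}\le\zeta$.
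If $l\le\eta j/4$ and $l$ exceeds a constant depending on $\eta$, then the histories unbalanced at stage $l$ have $P_\chi$-mass at most
$\big(4e^{-\eta\sqrt l/2}+2\zeta^2\big)/\eta$.
\end{lemma}

\begin{proof}
At an unbalanced stage, $\one[\abs{N-l/2}>\eta l/2]$ has expectation at least $\eta$ in $\chi_\omega$.
By the seminorm property, it suffices to take $\chi$ supported on $N\ge j$ and bound each tail by $e^{-\eta\sqrt l/2}$.
By \cref{eq:onestep}, one step replaces $F(N')$ by at most
\begin{align}
F(N)+\big(F(N-2)-F(N)\big)\E_eD_e .
\end{align}
Put $t=l^{3/2}$.
Below, $o(1)$ refers to $l\to\infty$, uniformly in $N$ and $k$.

For the lower tail, take $F(N)=\exp(t/\max\{N,l/4\})$.
Then $F(N-2)/F(N)\le1+(2+o(1))t/N^2$ for $N\ge2$.
By \cref{eq:D}, step $k$ multiplies $\langle F\rangle$ by at most $1+(2+o(1))t/k^2$.
Hence $\langle F\rangle_{\chi,l}\le\exp((2+\eta/4+o(1))\sqrt l)$.
On $N<(1-\eta)l/2$ we have $F\ge\exp((2+2\eta)\sqrt l)$.

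For the upper tail, take $F(N)=e^{-t/N}\one[N\ge l/4]$.
Now step $k$ multiplies $\langle F\rangle$ by at most $1-(2-o(1))t/k^2$.
Since $l\le\eta k_1/4$, we get $\langle F\rangle_{\chi,l}\le\exp(-(2-\eta/2-o(1))\sqrt l)$.
On $N>(1+\eta)l/2$ we have $F\ge\exp(-(2-4\eta/3)\sqrt l)$.

Markov's inequality finishes both cases.
\end{proof}

\subsection{Moments of the covariance matrices}

For even $p+q\ge2$, define
\begin{align}
M_{p,q}=\frac1k\sum_eA_e^pB_e^q\in[-1,1].
\end{align}
In the time variable $\log(1/k)$, each of these moments approximately obeys $\dot M=M^2-M$.
It therefore decays unless it starts near $1$.

\begin{lemma}\label{lem:logistic}
Fix $p,q$, and numbers $0<\Delta\le1/2$ and $0<t\le\Delta/2$.
From stage $k_1$ down to stage $r$, draw each step $k$ from a law that is supported on steps allowed for $\alpha$ and $\beta$ and is within total variation $O(k^{-1/2})$ of uniform.
Suppose $M=M_{p,q}$ satisfies $M(k_1)\le1-\Delta$.
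Then
\begin{align}
\abs{M(k)}\le2t+\abs{M(k_1)}(k/k_1)^{\Delta/2}\qquad\text{for all }r\le k\le k_1,
\end{align}
with probability tending to $1$ as $r\to\infty$, uniformly in $k_1,\alpha,\beta$.
\end{lemma}

\begin{proof}
Implied constants may depend on $p$ and $q$.
Write $S=2kM=\sum_{c,d}\prod_{i=1}^{p+q}W^{(i)}_{cd}$, where each $W^{(i)}$ is $A$ or $B$.
For any step, allowed or not, define
\begin{align}
\tilde S=\sum_{c,d\notin e}\ \prod_i\Big(W^{(i)}_{cd}+sW^{(i)}_{ad}W^{(i)}_{bc}-sW^{(i)}_{ac}W^{(i)}_{bd}\Big).
\end{align}
By \cref{fact:schur}, changing one factor by a matrix $X$ changes such a sum by $O(\norm X_1)$.
Deleting a row and a column changes $S$ by at most $2$.
Hence $\tilde S-S=O(1)$.

For an allowed step, $W'-W$ on the remaining indices has rank at most $2$ and norm at most $2$.
By \cref{fact:wick}, $W'$ differs from the corresponding factor of $\tilde S$ by $-sW_e(W'-W)$.
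Hence $S'-\tilde S=O(\abs{A_e}+\abs{B_e})$.
It follows that $S'-S=O(1)$, and that the conditional mean of $S'$ is $\E_{e,s}\tilde S+O(k^{-1/2})$.

Call the three terms of each factor types $0$, $1$ and $2$, and expand the product.
Average over $s$ and ordered pairs $a\ne b$.
Monomials odd in $s$ vanish.
The monomial of pure type $0$ gives $S-4M+O(1/k)$.
Those of pure type $1$ and pure type $2$ are products of two row sums, and each gives $M^2+O(1/k)$.
Every other monomial contributes $O(k^{-1/2})$, because its sum over $a,b,c,d$ is $O(k^{3/2})$:
\begin{itemize}
\item If it contains type $0$, it also contains at least two factors of other types.
Cauchy--Schwarz in $a$ and in $b$ leaves at most $\sum_{c,d}\abs{W_{cd}}\le(2k)^{3/2}$.
\item If it contains only types $1$ and $2$, with (say) type $1$ at least twice, Cauchy--Schwarz in $d$ and in $b$ leaves at most $\sum_{a,c}\abs{W_{ac}}\le(2k)^{3/2}$.
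\item Otherwise $p+q=2$, and the sum over $c,d$ is, up to sign, a product of $(a,b)$ entries of two orthogonal matrices.
Its sum over $a,b$ is at most $2k$ in magnitude.
\end{itemize}
Therefore
\begin{align}
M(k-1)=(1-\ell_k)M(k)+\varepsilon_k,\qquad \ell_k=\frac{1-M(k)}{k-1}\in[0,1],
\end{align}
where $\varepsilon_k=O(1/k)$ has conditional mean $O(k^{-3/2})$.
By Kolmogorov's maximal inequality, all the sums $E_k=\sum_{k<i\le k_1}\varepsilon_i$ have magnitude at most $t$, with probability tending to $1$.

Assume this, and put $\tilde M_k=M(k)-E_k$.
Then $\tilde M_{k-1}=(1-\ell_k)\tilde M_k-\ell_kE_k$ is a convex combination of $\tilde M_k$ and $-E_k$.
So $\tilde M_k\le1-\Delta$ throughout, which gives $\ell_k\ge\Delta/(2(k-1))$.
Iterating gives $\abs{\tilde M_k}\le t+\abs{M(k_1)}(k/k_1)^{\Delta/2}$.
\end{proof}

\subsection{The standard estimator on the last modes}\label{sec:last}

We need only a rough bound on the second moment.

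\begin{lemma}\label{lem:rough}
For an even operator $O$ on $r$ modes and any state, $\E\abs{\hat o}^2\le\sqrt2\,r^{3/2}\norm O_2^2$.
\end{lemma}

\begin{proof}
At stage $k\ge2$, let $\mathcal P(X)=\E_e(X+\Gamma_eX\Gamma_e)/2$.
Its eigenvalue on monomials of degree $2j$ is $1-\frac{2j(2k-2j)}{k(2k-1)}\ge\frac{k-1}{2k-1}$.
Starting from $X=O$, update $X$ to $X'=\Pi_{e,s}Y\Pi_{e,s}$, where $Y=\mathcal P^{-1}(X)$.
On average this preserves the expectation of $X$ in the conditional state.

Let $H=\E_e\langle\Gamma_e\rangle\Gamma_e$, which has norm at most $1/(2k-1)$ by \cref{fact:quadratic}.
Expanding the projectors gives
\begin{align}
\E\norm{X'}_2^2=\frac12\Tr[Y^\dagger\mathcal P(Y)]+\frac14\Tr[(Y^\dagger Y+YY^\dagger)H]
\le\frac{2k-1}{2k-2}\cdot\frac k{k-1}\norm X_2^2 .
\end{align}
Since $\frac{2k-1}{2k-2}\le\sqrt{\frac{2k-1}{2k-3}}$, these factors multiply to at most $r\sqrt{2r-1}$.
At stage $1$ the operator is diagonal, and we return its measured eigenvalue.
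This estimator is unbiased and obeys the claimed bound.

Now average it over the order of the edges.
For a monomial of degree $2j$, the result is the monomial's expectation in the measured basis state times a weight depending only on $j$.
Unbiasedness forces that weight to be $1/\lambda_{r,j}$.
So the average is $\hat o$, and Jensen's inequality applies.
\end{proof}

We will apply $\hat o$ to $\ket{\alpha_\omega}\bra{\beta_\omega}$ at stage $r$.
This operator is even when $\alpha$ and $\beta$ have equal parity.
If $(e_i,s_i)$ are the last $r$ steps, \cref{eq:standard} becomes
\begin{align}\label{eq:compute}
\hat o_\omega=\frac{2^{-r}}{\norm{\Pi_\omega\alpha}\norm{\Pi_\omega\beta}}
\sum_{j=0}^r\lambda_{r,j}^{-1}\,[z^j]\bra\beta\Pi_\omega\prod_{i=1}^r(1+zs_i\Gamma_{e_i})\ket\alpha .
\end{align}
As in~\cite{OG}, we assume exact arithmetic.
Each Gaussian target is given as a product of $O(m)$ linear forms in the Majorana operators applied to the vacuum, which also fixes its phase.
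Since $1+zs\Gamma_e=\gamma_a(\gamma_a-izs\gamma_b)$, Wick's theorem expresses each matrix element in \cref{eq:compute} as a Pfaffian of order $O(m)$.
Interpolation in $z$, as in~\cite{WHLB}, then gives $\hat o_\omega$ in polynomial time.

\section{Estimating a fidelity}\label{sec:fidelity}

The fidelity estimator needs no weights.

\fidthm*

\begin{proof}
Let $r=\min\{m,\lceil8/\epsilon\rceil\}$.
For a target $\alpha$, reveal the history $\omega$ down to stage $r$.
Return $0$ if $\omega$ is not allowed for $\alpha$, and otherwise return $\hat o_\omega$ with $\beta=\alpha$.

The mean is $F_r$, where $F_k=\langle\one[N_\alpha=0]\rangle_{\chi,k}$, and the true fidelity is $F_m$.
For the function $\one[N=0]$ and $u=1$, equality holds in \cref{eq:onestep}.
Moreover,
\begin{align}
\E_e\one[N-2D_e=0]=\one[N=0]+\one[N=2]\,\E_eD_e .
\end{align}
So \cref{eq:D} gives $0\le F_{k-1}-F_k\le4/k^2$, and the bias is at most $\epsilon/2$.

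Wan et al.~\cite[Appendix F]{WHLB} prove that the standard estimator of an $r$-mode Gaussian density operator has variance $O(\sqrt r\log r)$ in every state.
Applied conditionally on $\omega$, this bounds our second moment.
Median-of-means estimation completes the proof.
\end{proof}

\section{Estimating an overlap}\label{sec:overlap}

We now prove the main upper bound.

\upperthm*

\subsection{The estimator}

It suffices to obtain the exponent $\kappa+O(\eta)$ for small $\eta$.
In this section $O(\cdot)$ hides absolute constants, and $C$ denotes constants depending only on $\eta$.
Put
\begin{align}
r=\lceil K(n^\eta+\epsilon^{-2})\rceil,
\end{align}
where $K=K(\eta)$ is chosen last and no $C$ depends on it.
If $m\le r$, the theorem follows from \cref{lem:rough}, so assume $m>r$.
Set
\begin{align}
(\theta,\tau)&=(1-1/\sqrt2,\,1)\quad\text{(affine-matchgate)},&
(\theta,\tau)&=(1/2,\,1/2)\quad\text{(Haar)},
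\end{align}
and let $\sigma(x)=(1+x)(1-\theta x)$.

Let $k_0$ be the first stage $k$ reached at which $\norm{A-B}_1>\eta k$, or $r$ if that comes first.
Steps $k>k_0$ are \emph{early}, and steps $r<k\le k_0$ are \emph{late}.
By \cref{lem:step}, $\norm{A-B}_1\le4n$ at all stages.
Also $4k(1-M_{1,1})=\norm{A-B}_2^2\ge\norm{A-B}_1^2/(2k)$.
So if $k_0>r$, then
\begin{align}\label{eq:switch}
k_0&\le4n/\eta,& M_{1,1}(k_0)&\le1-\Delta,\quad\text{where }\Delta=\eta^2/8 .
\end{align}

We define an auxiliary law $R$ on histories at stage $r$.
For a step $(e,s)$, write $x=sA_e$ and $y=sB_e$.
Relative to the uniform law, the step has density $1+x$ under $P_\alpha$ and $1+y$ under $P_\beta$.
Under $R$, give it density $g/Z$, where $Z=\E_{e,s}g$ and
\begin{align}
g=\begin{cases}\dfrac{2(1+x)(1+y)}{2+x+y},&\text{early steps},\\[2ex]
\sigma(x)\sigma(y),&\text{late steps}.\end{cases}
\end{align}
We take $g=0$ when $x=y=-1$.
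Thus $R$ is supported on histories allowed for both targets, and it does not depend on $\rho$.
In both cases $\abs{g-1}=O(\abs x+\abs y)$ and $Z=1+O(1/k)$, so \cref{lem:logistic} applies to $R$.

For step $k$, define
\begin{align}
u_k&=\frac g{Z(1+x)},& v_k&=\frac g{Z(1+y)},&
h_k&=\frac{(1+\tau x)(1+\tau y)}{\E_{e,s}(1+\tau x)(1+\tau y)}.
\end{align}
The weight of a history is
\begin{align}
w=\prod_{k>r}\sqrt{u_kv_k}=\frac{R}{\sqrt{P_\alpha P_\beta}}.
\end{align}
Given a threshold $T\ge1$, let $G$ be the set of histories in the support of $R$ such that
\begin{align}
\prod_{i>k}u_i,\ \ \prod_{i>k}v_i&\le T&&\text{for all }k\ge k_0,\label{eq:G1}\\
\prod_{k<i\le l}u_i,\ \ \prod_{k<i\le l}v_i,\ \ \prod_{k<i\le l}\frac{u_iv_i}{h_i}&\le T(l/k)^\kappa&&\text{for all }r\le k<l\le k_0.\label{eq:G2}
\end{align}
Our estimator is
\begin{align}
\hat f=\frac{\one_G(\omega)\,w(\omega)\,\hat o_\omega}{R(G)}.
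\end{align}
Its analysis rests on three lemmas, whose proofs occupy the rest of the section.

\begin{lemma}\label{lem:typical}
For a suitable $T=Cn^{O(\eta)}$ and all sufficiently large $K$, we have $R(G)\ge1/2$.
\end{lemma}

Fix this $T$.
For small $\eta$, \cref{eq:switch,eq:G1,eq:G2} give
\begin{align}\label{eq:crude}
\prod_{i>k}u_i,\ \ \prod_{i>k}v_i\le Cn\qquad\text{on $G$, for all }k\ge r.
\end{align}

\begin{lemma}\label{lem:bias}
Let $\xi_\alpha=\braket{\alpha|\Pi_\omega|\chi}/\braket{\alpha|\Pi_\omega|\alpha}$ for a unit vector $\chi$.
Then $\E_R[\one_G\abs{\xi_\alpha-\braket{\alpha|\chi}}^2]\le C/r$, and likewise for $\beta$.
\end{lemma}

\begin{lemma}\label{lem:weights}
For every unit vector $\chi$, $\sum_{\omega\in G}P_\chi(\omega)w(\omega)^2\le Cn^{\kappa+O(\eta)}$.
\end{lemma}

\begin{proof}[Proof of \cref{thm:upper}]
Since $\hat o_\omega$ is conditionally unbiased,
\begin{align}
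\E\hat f=\frac1{R(G)}\sum_{\omega\in G}\pi(\omega)w(\omega)\braket{\chi|\alpha_\omega}\braket{\beta_\omega|\chi}
=\E_R\big[\,\overline{\xi_\alpha}\,\xi_\beta\mid G\,\big].
\end{align}
By \cref{lem:typical,lem:bias}, this is within $C/\sqrt r$ of $\braket{\chi|\alpha}\braket{\beta|\chi}$.
For large $K$ the bias is therefore at most $\epsilon/3$.
By \cref{lem:rough,lem:weights},
\begin{align}
\E\abs{\hat f}^2\le Cr^{3/2}n^{\kappa+O(\eta)}\le CK^{3/2}n^{\kappa+O(\eta)}\epsilon^{-3}.
\end{align}
Median-of-means estimation of the real and imaginary parts gives the sample bound.

Using \cref{fact:wick}, we can compute $w$, test membership in $G$ and sample from $R$ in polynomial time.
So $O(\epsilon^{-2}\log(L/\delta))$ classical simulations per target determine $R(G)$ to relative error $\epsilon/10$.
Finally, $\hat o_\omega$ is computed as in \cref{sec:last}.
\end{proof}

\subsection{Typical histories}

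\begin{proof}[Proof of \cref{lem:typical}]
\emph{Early steps.}
With $0/0=0$, direct calculation gives
\begin{align}
1-Z=\E_e\frac{(A_e-B_e)^2}{4-(A_e+B_e)^2}.
\end{align}
Edges with $\abs{A_e+B_e}\le1$ contribute at most $\frac16\norm{A-B}_2^2\le\frac13\norm{A-B}_1$ to the sum over $e$.
Each other edge contributes at most $\frac13\abs{A_e-B_e}$, since $\abs{A_e-B_e}\le2-\abs{A_e+B_e}$.
Rows of $A+B$ have squared length at most $4$, so these other edges form a graph of degree at most $3$.
Any signed adjacency matrix of that graph has norm at most $3$, so their total contribution is at most $\frac12\norm{A-B}_1$.
Hence
\begin{align}
0\le1-Z\le\min\{\eta/k,\ 4n/k^2\}.
\end{align}
The harmonic mean is at most the geometric mean, so $u_kv_k\le Z^{-2}$.
Thus $\prod_{i>k}u_iv_i\le Cn^{O(\eta)}$ for $k\ge k_0$.
The products of $1/u_i$ and of $1/v_i$ are nonnegative supermartingales under $R$.
With probability at least $0.98$, neither ever exceeds $100$, and then \cref{eq:G1} holds.

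\emph{Late steps.}
Under $R$, each of $\log u_k$, $\log v_k$ and $\log(u_kv_k/h_k)$ has conditional second moment $O(1/k)$.
This uses $(1+x)\log^2(1+x)=O(x^2)$ on $[-1,1]$.
By \cref{eq:switch} and Kolmogorov's inequality, with probability at least $0.99$ their centered sums over all late intervals are at most $C\sqrt{\log n}\le\eta\log n+C$.

It remains to sum the conditional means.
Up to $O(k^{-2})$, these equal $\E_{e,s}\Phi_i(x,y)$, where
\begin{align}
\Phi_1&=g\log\frac g{1+x}+1-g,\qquad\qquad \Phi_2(x,y)=\Phi_1(y,x),\\
\Phi_3&=\Phi_1+\Phi_2-g\log\big[(1+\tau x)(1+\tau y)\big]+\tau^2xy .
\end{align}
Let $\bar\Phi_i$ be the average of $\Phi_i(\pm x,\pm y)$ over independent signs.
We first show that $\Phi_i$ may be replaced by $\bar\Phi_i$.

Each $\Phi_i$ is a finite sum of products of one-variable functions that are continuous on $[-1,1]$ and smooth near $0$.
Its part odd in both variables is therefore $xy$ times a continuous function of $(x^2,y^2)$.
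Approximating that function to within $\eta$ by a polynomial gives
\begin{align}
\abs{\E_{e,s}(\Phi_i-\bar\Phi_i)}\le\frac1k\Big(\eta+C\sum_{\text{odd }p,q\le C}\abs{M_{p,q}}\Big).
\end{align}
For odd $p$ and $q$ we have $x^py^q\le\max\{xy,0\}\le(x+y)^2/4$.
So \cref{eq:switch} gives $M_{p,q}(k_0)\le1-\Delta/2$.
Apply \cref{lem:logistic} to these finitely many moments, with $t$ small in terms of $\eta$.
For large $K$, with probability at least $0.99$, every late step satisfies
\begin{align}\label{eq:odd}
\abs{\E_{e,s}(\Phi_i-\bar\Phi_i)}\le\big(2\eta+C(k/k_0)^{\Delta/4}\big)/k .
\end{align}
We claim also that, with probability at least $0.99$, every late step satisfies
\begin{align}\label{eq:even}
\E_e\bar\Phi_i\le\frac{2\kappa+O(\eta)}{2k-1}\qquad(i=1,2,3).
\end{align}

\emph{The affine-matchgate ensemble.}
Let $\varphi(z)=z\log z+1-z$.
Let $d_1$ be the even part of $(1+x)\varphi(1-\theta x)$, and let $d_0$ be the even part of $\varphi(\sigma(x))$.
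The even part of $\sigma$ is $1-\theta x^2$, and so
\begin{align}
\bar\Phi_1&=d_1(x)(1-\theta y^2)+d_0(y)(1-\theta x^2)+\theta^2x^2y^2,\\
\tfrac12\bar\Phi_3&=d_1(x)(1-\theta y^2)+d_1(y)(1-\theta x^2)+\theta^2x^2y^2 .
\end{align}
Now $\varphi(1-z)=\sum_{j\ge2}z^j/(j(j-1))$ and $1-\sigma(-x)=(1-\theta)x+\theta x^2$.
Hence $d_0$ and $d_1$ are power series in $x^2$ with nonnegative coefficients and no constant term.
It follows that $d_i(x)\le d_i(1)x^2$.
At $\theta=\kappa=1-1/\sqrt2$,
\begin{align}
d_1(1)&=\kappa-\frac{\log2}{2\sqrt2},& d_0(1)&=\kappa+\frac{\log2}{2\sqrt2}.
\end{align}
Therefore $\bar\Phi_1\le d_1(1)x^2+d_0(1)y^2-\kappa^2x^2y^2$, and symmetrically for $\bar\Phi_2$.
Since $d_1(1)=\varphi(1-\kappa)\le\kappa^2$ and $\kappa<1/3$, we also have $\bar\Phi_3\le3\kappa^2(x^2+y^2)\le\kappa(x^2+y^2)$.
Averaging over $e$ proves \cref{eq:even}.

\emph{The Haar ensemble.}
At $\theta=\tau=1/2$, Taylor expansion and boundedness give
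\begin{align}
\bar\Phi_i=\tfrac18(x^2+y^2)+O(x^4+y^4)\qquad(i=1,2,3).
\end{align}
In a Haar-random frame, the off-diagonal part of a row of $A$ or $B$ is a uniform unit vector in $\mathbb R^{2m-1}$.
So $M_{4,0}$ and $M_{0,4}$ have mean $3/(2m+1)$ at stage $m$.
Apply Markov's inequality, and then \cref{lem:logistic} from stage $m$.
For large $K$, both moments stay $O(\eta)$ down to stage $r$ with probability at least $0.99$.
This proves \cref{eq:even}.

By \cref{eq:odd,eq:even}, the conditional means over any late interval $(k,l]$ sum to at most $(\kappa+O(\eta))\log(l/k)+C$.
This gives \cref{eq:G2}.
\end{proof}

\subsection{Bias of the estimator}

We first express $u_k$ as an operator.
Extend it to all steps $(e,s)$ by canceling the factor $1+x$, taking $u_k=1/Z$ for an early step with $x=y=-1$.
Then $u_k$ is nonnegative and bounded, and $\abs{Zu_k-1}=O(\abs x+\abs y)$.
Put $H_e=u_k(e,\Gamma_e)$ and $H=\E_eH_e$.
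The expectation of $H$ in $\alpha_\omega$ is $\E_{e,s}g/Z=1$, so
\begin{align}\label{eq:H}
H=1+\E_e\,c_e(\Gamma_e-A_e)\qquad\text{with}\qquad\norm c_2=O(\sqrt k).
\end{align}

\begin{proof}[Proof of \cref{lem:bias}]
The ratio $\xi_\alpha$ is linear in $\chi$ and equals $1$ for $\chi=\alpha$.
So we may assume $\chi\perp\alpha$ and $\norm\chi\le1$.
Let $U$ be the running product $\prod_{i>k}u_i$, set permanently to zero once it violates \cref{eq:crude} or the history leaves the support of $R$.
Define
\begin{align}
E_j&=\one[N_\alpha\le j],& a_j(k)&=\langle UE_j\rangle_{\chi,k},& a_j^*&=\max_{r\le k\le m}a_j(k).
\end{align}
Then $\E_R[\one_G\abs{\xi_\alpha}^2]\le a_0(r)$.
We also have $a_0(m)=0$, $a_j(m)\le1$ and $a_j^*\le Cn$.

Fix $j\le2\lceil1/\eta\rceil$ and put $F=E_{j+2}-E_j$.
The projector $J_e=\one[N_\alpha-2D_e\le j]=E_j+D_eF$ commutes with $H_e$.
In particular $E_jH_eD_eF=E_jH_eJ_eF=E_jH_eF$.
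Expanding $H_eJ_e=J_eH_eJ_e$ and averaging gives
\begin{align}
\E_eH_eJ_e=E_jHE_j+E_jHF+FHE_j+\E_e\,FD_eH_eD_eF .
\end{align}
By \cref{fact:gaussian} and \cref{eq:H}, $\norm{(H-1)E_j}\le Ck^{-3/2}$.
By \cref{eq:D}, the last term is at most $Ck^{-2}F$.
So \cref{eq:onestep} and Cauchy--Schwarz give
\begin{align}
a_j(k-1)\le a_j(k)+Ck^{-3/2}\sqrt{a_j(k)a_{j+2}(k)}+Ck^{-2}a_{j+2}(k).
\end{align}
Summing over $k$ and using the arithmetic--geometric mean inequality,
\begin{align}
a_j^*\le2a_j(m)+Ca_{j+2}^*/r .
\end{align}
Since $r\ge n^\eta$, applying this $\lceil1/\eta\rceil$ times gives $a_2^*\le C$.
One more application gives $a_0^*\le C/r$.
The argument for $\beta$ uses $v$ in place of $u$.
\end{proof}

\subsection{Second moment of the weights}

\begin{proof}[Proof of \cref{lem:weights}]
On $G$, the early steps contribute at most $T^2$ to $w^2$.
Condition on the history at stage $k_0$, which we may assume exceeds $r$, and let $\chi$ now denote the conditional state.
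We must bound the seminorm
\begin{align}
\mathcal N(\chi)=\Big(\sum_{\omega\in G}P_\chi(\omega)\prod_{r<k\le k_0}u_kv_k\Big)^{1/2}.
\end{align}
We do so by splitting $\chi$ according to its quasiparticle numbers.

\emph{The splitting.}
Let $j_0=\lfloor\Delta k_0/20\rfloor$, which is at least $k_0/C$ for large $K$.
By \cref{fact:quadratic,fact:gaussian} and \cref{eq:switch},
\begin{align}
N_\alpha+N_\beta\ge k_0\Big(1-\sqrt{(1+M_{1,1})/2}\Big)\ge\Delta k_0/4\ge5j_0 .
\end{align}
Let $S_\alpha=\one[N_\alpha\le j_0]$ and $S_\beta=\one[N_\beta\le j_0]$.
The positive operator $Y=1-N_\beta/k_0$ changes $N_\alpha$ by at most $2$.
Its compression to $N_\alpha\le3j_0$ has norm at most $1-2j_0/k_0$.
Hence
\begin{align}
\norm{S_\beta S_\alpha}\le(1-j_0/k_0)^{-j_0}\norm{Y^{j_0}S_\alpha}
\le\Big(\frac{1-2j_0/k_0}{1-j_0/k_0}\Big)^{j_0}\le e^{-k_0/C}.
\end{align}
Write $\chi=S_\alpha\chi+S_\beta\chi+(1-S_\alpha-S_\beta)\chi$.
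Split the first term into the ranges $j\le N_\alpha\le2j$ with $j=0,1,3,7,\ldots$, and split the second likewise using $N_\beta$.
Assign $j=j_0$ to the third.

This gives $O(\log k_0)$ pieces $\phi$, each of norm at most $1$.
After possibly exchanging $\alpha$ and $\beta$, each piece satisfies
\begin{align}\label{eq:piece}
\one[N_\alpha>Cj]\phi&=0,&
\norm{\one[N_\alpha<j]\phi},\ \norm{\one[N_\beta<j]\phi}&\le e^{-k_0/C}.
\end{align}
Since $\log k_0\le Cn^\eta$, it suffices to prove $\mathcal N(\phi)^2\le Cn^{\kappa+O(\eta)}$ for each piece.
Put $l=\max\{r,\lfloor\eta j/4\rfloor\}$.

\emph{Steps above $l$.}
The conditional state $\phi_\omega$ remains supported on $N_\alpha\le Cj$.
In this state, \cref{fact:quadratic,fact:gaussian} give
\begin{align}
\sum_e(\langle\Gamma_e\rangle-A_e)^2\le2k-2\sum_eA_e\langle\Gamma_e\rangle=4\langle N_\alpha\rangle\le Cj .
\end{align}
By \cref{eq:H}, the conditional mean of $u_k$ under $P_\phi$ is at most $1+C\sqrt j\,k^{-3/2}$.
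The product of these bounds over $k>l$ is at most $C$.

\emph{Steps at or below $l$.}
Call a history balanced if every stage $r<k\le l$ is balanced for both $(\phi,\alpha)$ and $(\phi,\beta)$.
Recall that $k_0>r\ge n^\eta$.
By \cref{lem:balance} and \cref{eq:piece}, the unbalanced histories have mass at most $Cn^{-2}$.
On $G$ the late product of $u_kv_k$ is at most $Cn^2$, so these histories contribute at most $C$ to $\mathcal N(\phi)^2$.

At a balanced stage, the conditional mean of $h_k$ under $P_\phi$ is
\begin{align}
1+\frac{2\tau(k-\langle N_\alpha\rangle-\langle N_\beta\rangle)}{k(2k-1+\tau^2M_{1,1})}\le1+O(\eta/k).
\end{align}

\emph{Conclusion.}
Taking conditional means one step at a time gives
\begin{align}
\sum_{\omega\in G\text{ balanced}}P_\phi(\omega)\prod_{l<k\le k_0}u_k\prod_{r<k\le l}h_k\le Cn^{O(\eta)}.
\end{align}
By \cref{eq:G2}, the remaining factor in $\prod u_kv_k$ satisfies
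\begin{align}
\prod_{l<k\le k_0}v_k\prod_{r<k\le l}\frac{u_kv_k}{h_k}\le T^2(k_0/r)^\kappa\le Cn^{\kappa+O(\eta)}.
\end{align}
Multiplying the two bounds completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Finally, we show that both exponents are necessary.

\lowerthm*

\begin{proof}
Let $\alpha=\ket{\mathbf0}$ and $\beta=\psi$.
Define the Bhattacharyya coefficient $\BC=\sum_\omega\sqrt{P_\alpha(\omega)P_\beta(\omega)}$, where the sum is over complete histories and, in the Haar case, is averaged over the frame.

Consider the inputs $\chi_\pm=(\alpha+e^{\pm it}\beta)/\sqrt2$ with $\sin t=3\epsilon$.
Their overlaps $e^{\pm it}/2$ differ by $3\epsilon$, so the procedure distinguishes them.
For complex $z_1,z_2$,
\begin{align}
\big|\abs{z_1+e^{it}z_2}-\abs{z_1+e^{-it}z_2}\big|\le2\sin t\,\min\{\abs{z_1},\abs{z_2}\}.
\end{align}
Hence $\sum_\omega(\sqrt{P_{\chi_+}}-\sqrt{P_{\chi_-}})^2\le18\epsilon^2\,\BC$.
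This squared Hellinger distance is subadditive over independent samples and bounds the squared total variation distance.
Success requires total variation at least $1/3$, and so at least $1/(162\epsilon^2\,\BC)$ samples.

It remains to bound $\BC$.
It obeys the recursion
\begin{align}\label{eq:BC}
\BC=\E_{e,s}\Big[\sqrt{(1+sA_e)(1+sB_e)}\ \BC'\Big].
\end{align}
Let $b_e\le1$ be the average of the square root over $s$.

\emph{The affine-matchgate ensemble.}
On each block of two modes, the vacuum has the signed matching $\{1,2\},\{3,4\}$ as its covariance matrix, while $\ket{01}+\ket{10}$ has $\{1,4\},\{2,3\}$.
By \cref{fact:wick}, signed matchings remain signed matchings.
Measuring an edge of the matching deletes it.
Measuring any other edge $\{a,b\}$ joins the former partners of $a$ and $b$.

Let $d$ be the number of edges of $A$ that are not edges of $B$, and let $W$ be the set of their $2d$ endpoints.
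We show by induction on the stage that
\begin{align}
\BC\le V(d):=(1+d/4)^{-\kappa}.
\end{align}
This is trivial for $d=0$.
An edge not contained in $W$ leaves $d$ unchanged, so it suffices to average over $e=\{a,b\}\subset W$.

Fix $a$.
Of the $2d-1$ choices of $b$, two give $b_e=1/\sqrt2$ and the rest give $b_e=1$.
The step lowers $d$ by some $i\le3$, where $i-1$ is the number of common edges created.
A common edge arises only if the new $A$-edge is an old $B$-edge, the new $B$-edge is an old $A$-edge, or the two new edges coincide.
Each of these happens for at most one $b$, so the mean of $i$ is at most $1+\frac3{2d-1}=\frac{2d+2}{2d-1}$.
Since $V(d-i)/V(d)\le1+\kappa i/(d+1)$, the average of $b_eV(d-i)/V(d)$ is at most
\begin{align}
1-\frac{2\kappa}{2d-1}+\frac\kappa{d+1}\cdot\frac{2d+2}{2d-1}=1 .
\end{align}
This completes the induction.
Initially $d=2n$, so $\BC\le(1+n/2)^{-(1-1/\sqrt2)}$.

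\emph{The Haar ensemble.}
Fix any frame and a small $\eta$, and let $C$ depend only on $\eta$.
The state $\beta$ is supported on $N_\alpha=n$.
By \cref{lem:balance}, the histories unbalanced for $(\beta,\alpha)$ at some stage $n^\eta\le k\le\eta n/4$ have $P_\beta$-mass at most $Cn^{-2}$.
By Cauchy--Schwarz, they contribute at most $C/n$ to $\BC$.

The two outcome distributions on an edge have total variation distance $\abs{A_e-B_e}/2$.
Therefore $b_e\le\sqrt{1-(A_e-B_e)^2/4}\le1-(A_e-B_e)^2/8$.
Also $\sum_e(A_e-B_e)^2=4\braket{\beta_\omega|N_\alpha|\beta_\omega}$.
So at a balanced stage,
\begin{align}
\E_eb_e\le1-\frac{1-2\eta}{8k}.
\end{align}
Iterating \cref{eq:BC} over these stages gives $\BC\le Cn^{-1/8+O(\eta)}$, uniformly in the frame.
Rescaling $\eta$ finishes the proof.
\end{proof}

\end{document}
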